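# A Horizon-Free Simulation Lemma for Monotone Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the parameters of a dynamic Bayesian network (DBN) must be known in order to predict its behavior at *all* horizons. For $n$ binary variables, with probabilities bounded away from 0 and 1 by a small constant, the worst case is $\Theta(n)$ bits of precision. We prove that for *monotone* networks $O(\sqrt{n\log n})$ bits suffice, even when the mixing time is exponential in $n$. We also prove that $\Omega(\sqrt n)$ bits can be necessary, even with a bounded number of parents per variable. The number of observations needed to predict the long-run return of such a network is therefore $\exp(n^{1/2+o(1)})$ in the worst case.

## 1 Introduction

Kearns and Koller (1999) showed that a Markov decision process (MDP) whose transitions are given by a DBN can be learned from a number of actions polynomial in the number of its parameters and in a time $T$. Their analysis rests on a Simulation Lemma, which converts accuracy in the conditional probability tables (CPTs) into accuracy in the $T$-step return. For the long-run average return, $T$ is a mixing time. As they point out, it can be exponential in the number $n$ of variables, even when parent sets are small and no CPT entry is extreme. Their example is the Ising model.

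Some dependence on $T$ is unavoidable if the learner must *collect* the return, since it has to reach the rewarding states. That argument does not apply to *predicting* the return. Each CPT entry can be estimated long before the process mixes. How accurate must these estimates be for the predictions to remain valid forever?

In this paper, we answer the question for monotone networks, in which turning a variable on never makes any variable less likely to turn on. The class includes ferromagnetic Ising dynamics, noisy-OR models of infection, and noisy threshold networks with nonnegative weights. Such networks can have mixing time $2^{\Omega(n)}$, and the earlier bounds known to us then ask for accuracy $2^{-\Omega(n)}$. We show that $2^{-O(\sqrt{n\log n})}$ is enough. No assumption is made about the graph, the mixing time or reversibility.

The square root is the correct order. We construct a sparse monotone DBN whose average return moves by a constant when one CPT entry moves by $2^{-\Omega(\sqrt n)}$. We further show that the upper bound fails without monotonicity.

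## 2 Preliminaries

A *DBN-MDP* $M$ has states $\mathbf x\in\{0,1\}^n$, a finite set $A$ of actions, and a known reward function $R(\mathbf x)\in[0,1]$. Under action $a$, the variables of the next state are drawn independently. Variable $i$ equals 1 with probability $P_{a,i}(\mathbf x)$, which is listed in a CPT indexed by the values of its parents. We write $\ell$ for the total number of CPT entries. A *DBN* is the case of a single action.

States are ordered coordinatewise, and $|\mathbf x|$ is the number of ones in $\mathbf x$. *Step* $t$ leads from time $t$ to time $t+1$. Logarithms are to base 2.

**Definition 2.1:** $M$ is *$\beta$-noisy* if all its CPT entries lie in $[\beta,1-\beta]$. A DBN-MDP $\hat M$ with the same graphs and rewards is an *$\alpha$-approximation* of $M$ if corresponding entries differ by at most $\alpha$. ∎

We assume throughout that $2^{-n}\le\beta\le 1/4$. The main case is constant $\beta$.

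A *policy* $\pi$ chooses an action $\pi_t(\mathbf x)$ from the time and the state. It induces the probabilities $q_{t,i}(\mathbf x)=P_{\pi_t(\mathbf x),i}(\mathbf x)$.

**Definition 2.2:** A policy is *monotone in $M$* if every $q_{t,i}$ is a nondecreasing function of the state. A DBN is monotone if its only policy is. ∎

Suppose every CPT is nondecreasing in the parents. Then every fixed schedule of actions is monotone. So is every nondecreasing feedback policy, provided the actions are ordered and higher actions raise the CPT entries.

**Definition 2.3:** The *condition number* $\kappa(M,\pi)$ is the least $\kappa$ with the following property. For every $\alpha$, every $\alpha$-approximation $\hat M$, every start state and every time $t$, the distributions of the state at time $t$ under $\pi$ in $M$ and in $\hat M$ are within $\kappa\alpha$ in total variation. ∎

Let $U^\pi_M(\mathbf x,T)$ be the expected average reward over $T$ steps from $\mathbf x$. Then
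$$|U^\pi_M(\mathbf x,T)-U^\pi_{\hat M}(\mathbf x,T)|\le\kappa\alpha\qquad\text{for every }T.$$
The same bound holds for asymptotic average returns, when they exist, and for normalized discounted returns. Thus $\log\kappa$ measures the number of bits of precision required. The approximation $\hat M$ need not be monotone, which matters because an empirical model may not be.

## 3 Overview of Earlier Bounds

The Simulation Lemma of Kearns and Koller, hereafter KK, requires $\alpha$ to be polynomially small in $T$. There are two standard ways to remove $T$.

The first is through mixing. One step of $\hat M$ differs from one step of $M$ by at most $n\alpha$ in total variation, and old errors are forgotten after a mixing time. Hence $\kappa$ is at most of order $n$ times the mixing time [Mitrophanov, 2005]. Noise alone gives $\kappa\le n\beta^{-n}$. KK bound the mixing time of a DBN by $O(n\beta^{-g})$, where $g$ is the size of the largest strongly connected component of its dependency graph. Sharper error bounds are available under contraction or decay of correlations [Boyen and Koller, 1998; Qu *et al.*, 2020; Lin *et al.*, 2023], but we assume neither.

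The second is through the number of states. Stationary distributions are stable under relative perturbations, with a constant proportional to that number [O'Cinneide, 1993]. Horizon-free learning bounds for tabular MDPs are likewise polynomial in it [Zhang *et al.*, 2022]. Here the number of states is $2^n$. For the Ising model one can instead use the explicit stationary distribution, but only for perturbations that remain Ising models.

The closest work in technique concerns the *coin problem*, which asks how small a bias can be detected by a machine that reads a stream of tosses. Brody and Verbin (2010) and Steinberger (2013) show that a machine with $w$ states, reading $T$ tosses, amplifies bias by at most roughly $(\log T)^w$. Their arguments use collisions between states of a monotone program; see also [Doron *et al.*, 2021]. We borrow the idea of counting collisions. Those bounds cannot be applied directly, since our states are only partially ordered and $w=2^n$. Our argument replaces $w$ by the length of an ordered chain of states, and then uses noise to show that long chains die quickly.

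In the other direction, amplification by monotone circuits goes back to Moore and Shannon (1956) and Valiant (1984). Owen and Horowitz (2023) obtain sensitivity about $2^n$ from $n$ binding sites by "nested hysteresis," using rates on widely separated time scales. The amplifier of Section 5 follows their idea. In our setting the slow time scales must be built from CPT entries of ordinary size, and that cost produces the square root.

## 4 The Monotone Simulation Lemma

Fix a $\beta$-noisy $M$ and a monotone policy. We first express the condition number in terms of coin tosses.

For each step $t$ and variable $i$, independently draw three things: a *reset* that occurs with probability $\beta$, a *coin* $\xi_{t,i}$ that equals 1 with probability $p$, and a uniform number $V_{t,i}\in[0,1]$. Define a random map $F_t$ on states by
$$F_t(\mathbf x)_i=\begin{cases}\xi_{t,i}&\text{if $(t,i)$ is reset},\\[2pt] \mathbf 1\!\left[V_{t,i}\le \dfrac{q_{t,i}(\mathbf x)-\beta/2}{1-\beta}\right]&\text{otherwise.}\end{cases}$$
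This map is nondecreasing in the state and in the coins. It turns variable $i$ on with probability $q_{t,i}(\mathbf x)+\beta(p-1/2)$, so $p=1/2$ gives the original process. We always take $p\in[1/4,3/4]$.

Given a start state and a horizon $T$, call a coin *pivotal* if flipping it, with all other randomness fixed, changes the state at time $T$.

**Lemma 4.1:** *Suppose the expected number of pivotal coins is at most $K\ge1$ for every start state, horizon and $p\in[1/4,3/4]$. Then $\kappa\le 2nK/\beta$.*

**Proof:** We may assume $\alpha\le\beta/4$, since otherwise the claimed bound on total variation is at least 1. Run four processes $\mathbf X^-,\mathbf X,\hat{\mathbf X},\mathbf X^+$ from the same state, with probabilities $q-\alpha$, $q$, $\hat q$ and $q+\alpha$. Couple them by comparing these probabilities with one common uniform number for each $(t,i)$. Monotonicity of $q$ implies, by induction, that $\mathbf X$ and $\hat{\mathbf X}$ always lie between $\mathbf X^-$ and $\mathbf X^+$. Hence
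$$\Pr[\mathbf X_T\ne\hat{\mathbf X}_T]\le \mathrm E|\mathbf X^+_T|-\mathrm E|\mathbf X^-_T|.$$
The outer processes have the laws given by $p=1/2\pm\alpha/\beta$. The derivative in $p$ of the expected number of ones at time $T$ is the sum, over all coins, of the expected effect of changing that coin from 0 to 1. This is Russo's formula [Russo, 1981], obtained by differentiating the product measure. The sum is at most $nK$, and integrating over $p$ proves the lemma. ∎

### 4.1 The Splicing Lemma

The horizon is unbounded, so there is no obvious limit on the number of pivotal coins. We will obtain one by following several ordered trajectories at once. Until Section 4.3, fix $p$ and a horizon $1\le T\le T_0=\lceil\beta^{-2n}\rceil$.

**Definition 4.2:** A *$j$-chain* is a tuple of distinct states $\mathbf x^1<\dots<\mathbf x^j$. If a chain $\mathbf c$ is started at time $s$, let $\mathbf c_t$ be the tuple obtained by applying $F_s,\dots,F_{t-1}$ to every entry. The chain is *alive* at time $t$ if the entries of $\mathbf c_t$ are distinct. Its *death time* $\tau$ is the first time at which it is not alive, with $\tau=\infty$ if it is alive at time $T$. ∎

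A chain that is alive is still a chain, and one that has died stays dead. A 1-chain never dies. For a coin $e$, write $\mathbf c^e_t$ and $\tau^e$ for the tuple and the death time when $e$ is flipped.

Let $G_j(K)$ be the following event: for every $j$-chain $\mathbf c$, every starting time, and every time $t\le T$ at which it is alive, at most $K$ coins $e$ satisfy $\mathbf c^e_t\ne\mathbf c_t$. We need this event for $j=1$, and will reach it by downward induction on $j$.

Call a coin $e$ *open at time $t$* for a given chain if $\mathbf c_t$ and $\mathbf c^e_t$ are both alive and differ from each other. An open coin lets us splice these two chains into a longer one.

**Lemma 4.3:** *On the event $G_{j+1}(K)$, every $j$-chain has at most $2j(n+K)$ open coins at any time.*

**Proof:** Fix the chain and the time $t$. Assign each open coin to one of $2j$ classes, according to its value and the least index $k$ at which $\mathbf c^e_t$ differs from $\mathbf c_t$. In a nonempty class, choose a coin $e$ from the earliest step $r$.

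Write $\mathbf x^1,\dots,\mathbf x^j$ for the original trajectories and $\mathbf y^1,\dots,\mathbf y^j$ for the trajectories with $e$ flipped. Suppose $e$ has value 0. Then $\mathbf y^i\ge\mathbf x^i$ for every $i$, so the tuple
$$\mathbf z=(\mathbf x^1,\dots,\mathbf x^k,\mathbf y^k,\dots,\mathbf y^j)$$
is nondecreasing at all times. At time $t$ it is strictly increasing, because both chains are alive and $\mathbf x^k_t\ne\mathbf y^k_t$. From time $r+1$ on, all its entries are moved by the original maps. It is therefore a $(j+1)$-chain started at time $r+1$ and alive at time $t$.

Every coin of the class from a later step changes $\mathbf x^k_t$, which is an entry of $\mathbf z_t$. There are at most $K$ such coins, and step $r$ contributes at most $n$ more. If $e$ has value 1, the same argument applies to $(\mathbf y^1,\dots,\mathbf y^k,\mathbf x^k,\dots,\mathbf x^j)$. ∎

### 4.2 The "Near Miss" Lemma

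A coin can also change a living chain by killing it. Call $e$ a *near miss* if $\tau^e<\tau$. If $\mathbf c_t$ is alive, then every coin that changes $\mathbf c_t$ is either open at time $t$ or a near miss.

Near misses may be spread over a very long lifetime. However, each of them corresponds to an actual death in a neighboring outcome, and a chain dies only once.

For the union bounds below, note that for each $j\le n+1$ there are at most $(n+2)^n$ chains of length $j$. Indeed, a chain is determined by how many of its entries have a 1 in each coordinate. Let $\Lambda$ be the least integer for which
$$\eta:=(n+2)^n(T+1)2^{-\Lambda}\le\frac1{(n+1)\,nT}.$$
Since $T\le T_0$ and $\beta\ge2^{-n}$, we have $\Lambda=O(n^2)$.

**Lemma 4.4:** *Let $j\le n\le K$, and suppose $G_{j+1}(K)$ fails with probability $\zeta\le1/(nT)$. Then $G_j(50n\Lambda K)$ fails with probability at most $\zeta+\eta$.*

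**Proof:** Put $Q=4nK$. By Lemma 4.3, on $G_{j+1}(K)$ no $j$-chain ever has more than $Q$ open coins. Fix a $j$-chain and a starting time $s$.

We first bound the expected number of near misses. Flipping $e$ is a bijection on outcomes. It exchanges $\tau$ with $\tau^e$, and changes probabilities by a factor of at most 3. Thus
$$\Pr[\tau^e<\tau]\le3\Pr[\tau<\tau^e].$$
Suppose $\tau<\tau^e$. Both chains are alive at time $\tau-1$, and they differ at time $\tau$. So either $e$ belongs to step $\tau-1$, or it is open at time $\tau-1$. There are at most $n+Q$ such coins on $G_{j+1}(K)$, and at most $nT$ in any case. The expected number of near misses is therefore at most
$$B=3(n+Q+1).$$
This holds for every $j$-chain and every starting time.

Next we obtain a tail bound. Say that a near miss $e$ is *revealed* at time $\tau^e$. Whether it has been revealed by time $t$ depends only on the steps before $t$. Define stopping times as follows. Let $\sigma_0=s$, and let $\sigma_{i+1}$ be the first time by which more than $2B$ near misses from steps $\sigma_i$ or later have been revealed. If there is no such time, let $\sigma_{i+1}=\infty$.

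The chain is alive at every finite $\sigma_i$. Its near misses from steps $\sigma_i$ or later are exactly those of the chain $\mathbf c_{\sigma_i}$ started at time $\sigma_i$, and the randomness of those steps is independent of the past. By Markov's inequality,
$$\Pr[\sigma_{i+1}<\infty\mid\sigma_i<\infty]\le1/2.$$
Hence $\sigma_\Lambda=\infty$ except with probability $2^{-\Lambda}$.

Now assume $G_{j+1}(K)$, and count the near misses from steps in $[\sigma_i,\sigma_{i+1})$. If $\sigma_{i+1}=\infty$, there are at most $2B$. Otherwise, put $v=\sigma_{i+1}$. At most $2B$ are revealed before time $v$, and at most $n$ belong to step $v-1$. Any remaining coin $e$ belongs to an earlier step and satisfies $v\le\tau^e<\tau$. Both chains are then alive at time $v-1$. They also differ at that time, because they have different futures under the same maps. So $e$ is open at time $v-1$, and there are at most $Q$ such coins.

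Consequently, if also $\sigma_\Lambda=\infty$, the number of coins that change the living chain at any one time is at most
$$Q+\Lambda(2B+n+Q)=Q+\Lambda(7n+7Q+6)\le50n\Lambda K.$$
A union bound over chains and starting times shows that some $\sigma_\Lambda$ is finite with probability at most $\eta$. The event $G_{j+1}(K)$ is common to all chains, so its failure probability is added only once. ∎

### 4.3 Putting It All Together

Each step of the induction costs a polynomial factor, so we would like to begin with short chains. Noise allows this. In a chain of $h+1$ states some two neighbors are close, and a few resets will merge them.

**Lemma 4.5:** *For every integer $h$ with $1\le h\le n$, and every horizon, the expected number of pivotal coins is at most $n^{O(h)}\beta^{-n/h}$.*

**Proof:** First let $T\le T_0$. Consider a living $(h+1)$-chain, and compute its images in the next step as if there were no resets. These images are nondecreasing, so some consecutive pair differs in at most $n/h$ coordinates. With probability at least $\beta^{n/h}$ all those coordinates are reset, and the chain dies.

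The chain therefore survives $\lceil\Lambda\beta^{-n/h}\rceil$ steps with probability at most $2^{-\Lambda}$. A younger chain has been exposed to at most
$$K_{h+1}=2n\Lambda\beta^{-n/h}$$
coins. Thus $G_{h+1}(K_{h+1})$ fails with probability at most $\eta$.

Apply Lemma 4.4 for $j=h,\dots,1$. The failure probability never exceeds $(h+1)\eta\le1/(nT)$. We obtain $G_1(K_1)$, where $K_1=(50n\Lambda)^hK_{h+1}$. As there are $nT$ coins in all, the expected number of pivotal coins is at most $K_1+1$.

For $T>T_0$, condition on the state at time $T-T_0$ and apply this bound to the last $T_0$ steps. An older coin can be pivotal only if no later step resets all $n$ variables. The older coins therefore contribute at most
$$n\sum_{a\ge T_0}(1-\beta^n)^a\le n\beta^{-n}e^{-\beta^{-n}}\le n.\qquad∎$$

It remains to balance the two factors. Take $h=\lceil\sqrt{n\log(1/\beta)/\log n}\,\rceil$, which is at most $n$, and apply Lemma 4.1. The extra factor $2n/\beta$ is absorbed because $\log(1/\beta)\le\sqrt{n\log(1/\beta)}$. We have proved our main result.

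**Theorem 4.6:** *(Main Theorem) There is an absolute constant $C$ such that, for every $\beta$-noisy DBN-MDP $M$ on $n$ variables and every policy $\pi$ that is monotone in $M$,*
$$\kappa(M,\pi)\le\bar\kappa:=2^{\,C\sqrt{n\,\log n\,\log(1/\beta)}}.$$
*In particular, if $\hat M$ is an $(\epsilon/\bar\kappa)$-approximation of $M$, then $|U^\pi_M(\mathbf x,T)-U^\pi_{\hat M}(\mathbf x,T)|\le\epsilon$ for all $\mathbf x$ and all $T$.*

**Corollary 4.7:** *Suppose also that each variable has at most $d$ parents, and that the graphs are known. A single trajectory of*
$$O\!\left(|A|\,\beta^{-d}\,(\bar\kappa/\epsilon)^2\log(\ell/\delta)\right)$$
*uniformly random actions yields, with probability at least $1-\delta$, a model that predicts to within $\epsilon$ the return of every monotone policy, from every state and at every horizon.*

**Proof:** At each time after the first, any given CPT row is used with probability at least $\beta^d/|A|$, conditionally on the earlier states and actions. The outcomes at successive uses of a row are independent draws from that row. Chernoff bounds and a union bound show that the empirical model is an $(\epsilon/\bar\kappa)$-approximation. ∎

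Some remarks:

- For constant $\beta$ and $d$, the trajectory can be exponentially shorter than the mixing time. The learner can predict the long-run weight of regions of the state space that it has never approached.
- In any class of monotone policies, a policy that is best in the model is within $2\epsilon$ of the best in $M$. Policies that use negative feedback are not covered in general.
- The corollary bounds the amount of experience. Computing a return in the learned model is a separate problem, just as planning is for KK.

## 5 Lower Bounds on the Condition Number

The proof above suggests what an ill-conditioned monotone network should look like. It should hold about $\sqrt n$ bits, each protected by about $\sqrt n$ variables, and each amplifying the bias of the one before. We build such a network, first without noise.

### 5.1 A Monotone Amplifier

The amplifier passes a stream of *votes* through a sequence of stages. A pair of bits $(u,w)$ represents the vote $+$ by $(1,1)$, the vote $-$ by $(0,0)$, and silence by $(0,1)$. The source is a parentless variable $S$ that equals 1 with probability $1/2\pm\theta$. We set $u_0=w_0=S$.

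For $1\le j\le k$, stage $j$ has three registers, updated by
$$z_j'=u_{j-1}\vee(z_j\wedge w_{j-1}),\qquad u_j'=u_{j-1}\wedge z_j\wedge L_j,\qquad w_j'=w_{j-1}\vee z_j\vee \tilde L_j.$$
Here $L_j$ and $\tilde L_j$ are parentless variables that equal 1 with probabilities $1/3$ and $2/3$. The register $z_j$ remembers the last incoming vote. A vote that repeats its predecessor is passed on with probability $1/3$, and every other vote is dropped.

Stages $k+1,\dots,4k$ omit $z_j$, and simply pass each vote on with probability $1/3$. A final register $Z$, updated like the $z_j$, remembers the last vote to leave stage $4k$. Every update is a monotone function of at most three bits.

**Lemma 5.1:** *Let $k$ be large and $\theta=50(3/4)^k$. The stationary probability of $Z=1$ is at least $0.99$ for the source $1/2+\theta$, and at most $0.01$ for the source $1/2-\theta$. From any initial state, the amplifier is within $0.01$ of stationarity in total variation after $t^*=2^{O(k)}$ steps.*

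**Proof:** By the symmetry between $+$ and $-$, it suffices to treat $1/2+\theta$. An incoming vote overwrites the memory of a stage. By induction on the stages, once the initial values have been flushed out, each stream has the following renewal property: given the sign of a vote, the time until the next vote and the sign of that vote are independent of the earlier votes.

The signs in a stream thus form a two-state Markov chain. Let $a$ be the probability of passing from $+$ to $-$, and $b$ that of passing from $-$ to $+$. The stationary odds of $+$ are $\omega=b/a$, and the second eigenvalue is $\rho=1-a-b$. At the source, $\rho=0$ and $\omega-1\ge4\theta$.

We claim that each of the first $k$ stages preserves the conditions $\omega\ge1$ and $0\le\rho\le1/2$, and multiplies $\omega-1$ by at least $4/3$. These conditions give $a\le1/2$ and $b\ge1/4$. The votes that repeat their predecessors form a chain with parameters satisfying $a'=a(1-b)+aba'$ and $b'=b(1-a)+abb'$. Hence
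$$\rho'=\frac{(1-a)(1-b)}{1-ab}\le1-b\le\frac34,\qquad \omega'=\omega\,\frac{\omega+\rho}{1+\rho\omega}\ge\omega\,\frac{2\omega+1}{\omega+2}.$$
The last inequality gives $\omega'-1\ge2(\omega^2-1)/(\omega+2)\ge\frac43(\omega-1)$. Keeping each of these votes with probability $1/3$ preserves the odds, and changes the eigenvalue to $\rho'/(3-2\rho')\le1/2$. This proves the claim. After stage $k$, the odds are at least 200.

Let $H_j$ be the larger of the two expected gaps following a vote of stage $j$, so that $H_0=1$. For $j\le k$, the next two incoming votes include a repeat with probability at least $1/2$, whatever the past, because $a\le1/2$. Every stage therefore consumes at most 12 votes per output in expectation, and $H_j\le12^j$.

We must still convert odds per vote into odds per unit of time. The last $3k$ stages keep each vote with probability $\nu=27^{-k}$, and preserve the odds. Let $\bar H\ge1$ be the stationary mean gap at stage $k$. Starting from either sign, the expected length of the $i$th gap at that stage, for $i=0,1,\dots$, is within $2^{-i}H_k$ of $\bar H$. Summing with weights $(1-\nu)^i$ shows that the expected gap after a final vote of either sign is within $2H_k$ of $\bar H/\nu$. For $k\ge3$ we have $1/\nu\ge6H_k$, so these two expectations differ by a factor of at most 2. The long-run odds of $Z=1$ are therefore at least 100.

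Finally, run two copies from different initial states with the same random inputs. Suppose their streams at stage $j-1$ agree from some vote onward. That vote makes their memories at stage $j$ agree, and their streams at stage $j$ agree thereafter. The next vote of stage $j$ follows in expected time at most $H_j+1$. The copies thus coalesce in expected time $O(\sum_{j\le4k}H_j)=2^{O(k)}$. This shows that the stationary distribution is unique, and Markov's inequality gives $t^*$. ∎

### 5.2 Adding Noise

We protect each register by the multiplexing method of von Neumann (1956), with a fixed sampling graph as in [Pippenger, 1985].

**Theorem 5.2:** *There are absolute constants $c>0$ and $d$ such that the following holds for all large $n$ and all $2^{-n}\le\beta\le1/4$. There are two monotone $\beta$-noisy DBNs on $n$ variables, with at most $d$ parents per variable and the same additive reward, whose asymptotic average returns are at least $0.6$ and at most $0.4$, respectively. They differ only in the probability of one parentless variable, and by at most*
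$$2^{-c\sqrt{n\log(1/\beta)}}.$$

**Proof:** For every $m$ there are $m$ lists, each of $d_0=2501$ elements of $\{1,\dots,m\}$, such that any set of at most $m/3$ elements forms a majority in at most $m/100$ lists. To see this, choose all list elements independently and uniformly. A fixed set forms a majority in a fixed list with probability at most $e^{-d_0/18}$, by Hoeffding's inequality. The property thus fails with probability at most $4^me^{-d_0m/1800}<1$.

Replace each register of the amplifier by a *bundle* of $m$ variables. Variable $i$ of a bundle reads each input register by taking the majority over list $i$ in that register's bundle. It reads the parentless variables directly. It then applies the register's update, and the result is flipped with probability $\beta$. This DBN is monotone and $\beta$-noisy, with at most $d=3d_0$ parents per variable. The reward is the fraction of ones in the bundle of $Z$.

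Call a bundle *correct* if at most $m/3$ of its variables disagree with the corresponding register of the noiseless amplifier, run on the same random inputs. If all bundles are correct, at most $0.03m$ variables in any bundle misread an input. That bundle remains correct unless more than $0.3m$ of its variables are flipped. By the Chernoff bound, this has probability at most $\beta^{c_1m}$, for an absolute $c_1>0$ and all $\beta\le1/4$.

Choose $m=\lceil C_1k/\log(1/\beta)\rceil$ with $C_1$ large. Starting from all zeros or from all ones, every bundle then stays correct for $t^*$ steps with probability at least $0.99$. By Lemma 5.1, the expected reward at time $t^*$ from either start is at least $0.97\cdot\frac23>0.6$ for the source $1/2+\theta$, and likewise below $0.4$ for the source $1/2-\theta$. By monotonicity, the stationary expected reward lies between the values from these two starts.

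The network has $O(km)=O(k+k^2/\log(1/\beta))$ variables. Since $\log(1/\beta)\le n$, we may take $k=\lfloor c_2\sqrt{n\log(1/\beta)}\rfloor$ for a small constant $c_2$, and pad with unused variables. The two sources differ by $2\theta=100(3/4)^k$. ∎

A sampled transition of these networks, from any state, carries one toss of $S$ and no other information about which network is present. Distinguishing the two biases takes $\Omega(\theta^{-2})$ tosses. For constant $\beta$, estimating the average return to within $0.05$ therefore needs $2^{\Omega(\sqrt n)}$ samples, even with a generative model. This matches Corollary 4.7 up to the factor $\sqrt{\log n}$ in the exponent.

The construction also shows where the mixing bound of KK stops being the right guide. Fix $\beta$. Each strongly connected component above lies within one bundle, so we may take $k=\Theta(g)$ when components are limited to size $g\le\sqrt n$. Together with the bound in Section 3, this shows that the worst value of $\log\kappa$ for a monotone DBN is $\Theta(g)$ when $\log n\le g\le\sqrt n$. For larger $g$ it stays below $O(\sqrt{n\log n})$, while the mixing time keeps growing. Indeed, by the estimate above, a single bundle of $n$ variables that copies itself retains its initial value for $2^{\Omega(n)}$ steps.

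### 5.3 Networks That Are Not Monotone

Without monotonicity, many bits can share the same redundancy. We use the codes of Spielman (1996). For some constant $0<\gamma<1/2$, they encode $k$ bits into $O(k)$ bits and correct any $\gamma k$ errors. Encoding and decoding are performed by Boolean circuits of bounded fan-in, size $O(k\log k)$ and depth $O(\log k)$.

**Theorem 5.3:** *For all large $n$:*

- *(Constant noise) For a sufficiently small constant $\beta$, there is a $\beta$-noisy DBN, with unrestricted parent sets, for which $\kappa\ge2^{\Omega(n)}$.*
- *(Small CPTs) For $\beta=n^{-2}$, there is a $\beta$-noisy DBN-MDP with two actions and $O(\log n)$ parents per variable, and a fixed periodic schedule of actions, for which $\kappa\ge2^{\Omega(n/\log^2n)}$.*

Under monotonicity, Theorem 4.6 would give $2^{O(\sqrt{n\log n})}$ and $2^{O(\sqrt n\log n)}$, respectively.

**Proof:** Consider a machine with $k$ bits of memory, $k$ even, that counts the ones among $N=2^{k/2-1}$ tosses of $S$ and then stops. Its *verdict* says whether more than half were ones. With $\theta=2/\sqrt N$, the verdict distinguishes the sources $1/2\pm\theta$ with probability above $0.99$. In both cases we simulate $100N$ steps of this machine from its initial state, and take as reward a variable that displays the verdict. The two sources will give returns differing by a constant, so that $\kappa=2^{\Omega(k)}$.

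For the first case, let the variables hold the encoding of the machine's memory. In each step, every variable decodes the memory, performs the update using $S$, and takes its own bit of the new codeword. The result is flipped with probability $\beta$. For small $\beta$, more than $\gamma k$ flips occur in a step with probability at most $2^{-k}$. With high probability the entire simulation is correct, and $n=O(k)$.

For the second case, give each position of the code a *cell*, consisting of a code bit, a copy of the current toss, and a counter of $O(\log k)$ bits. A circuit decodes the code bits, takes the majority of the copies of the toss, and outputs the next codeword and the verdict. We arrange it in $D=O(\log k)$ layers, each reading the previous one, with one variable per gate. This uses $O(k\log^2k)$ variables, so we can take $k=\Omega(n/\log^2n)$.

Let $W=100(D+k)$. Under the action *count*, each cell keeps its two bits and adds its bit of the circuit's output to its counter. Under the action *commit*, it sets its code bit to 1 exactly when the counter exceeds $W/2$, clears the counter, and copies $S$. A *period* of the schedule consists of $W$ counts followed by one commit. Every variable other than $S$ is flipped with probability $n^{-2}$ after each update. The first toss is fixed by the initial state, which changes the machine's count by at most one.

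A period contains $O(nk)$ updates, so it has at least $\gamma k/3$ flips with probability at most $(O(1)/n)^{\gamma k/3}$. With high probability this happens in none of the $100N$ periods. We claim that then, throughout each period, every cell with no flip in that period or the previous two holds the right code bit and toss.

Assume the claim for one period. Fewer than $\gamma k$ cells are exceptions, so the decoded memory and the majority toss are right. The circuit's output may be stale during the first $D$ steps, and each flip inside the circuit spoils its output at one step only. A cell whose counter starts at zero and suffers no flip thus receives the right bit in more than $W/2$ counts, and commits correctly. This proves the claim for the next period. The verdict is likewise right on all but $D+\gamma k/3$ steps of each period. ∎

## 6 Conclusions

The time a factored process takes to mix and the precision needed to predict it are different quantities. For monotone DBNs with constant noise, the first can be $2^{\Omega(n)}$, while the worst condition number lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt{n\log n})}$. Both bounds reflect the same tradeoff. Large amplification requires a long chain of ordered states that remain distinct, and noise forces neighboring states in that chain to differ in many variables.

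We have not closed the factor $\sqrt{\log n}$ between the two exponents. It comes from the polynomial loss in each application of Lemma 4.4. It also remains open how much negative feedback a policy can use before the subexponential bound fails.
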